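\documentclass[journal,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\Ber}{\operatorname{Ber}}
\newcommand{\Enc}{\operatorname{Enc}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\sel}{\mathsf{sel}}
\newcommand{\match}{\mathsf{match}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\Fpsi}{\mathcal F_{\mathsf{psi}}}
\newcommand{\Fsum}{\mathcal F_{\mathsf{sum}}}
\newcommand{\Fdp}{\mathcal F_{\mathsf{dp}}}
\newcommand{\sP}{\mathsf P}
\newcommand{\sQ}{\mathsf Q}
\newcommand{\E}{\mathbb E}

\begin{document}
\title{3.79 Bits per Element:\\ The Exact Communication Rate of Private Set Intersection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Standard protocols for private set intersection (PSI) send a group element or a long hash for every item. One motivation for differentially private PSI (DP-PSI) is to lower this cost by accepting noise and leakage. We determine the optimal cost when neither is accepted. Under the Decisional Diffie--Hellman (DDH) assumption, two semi-honest parties with sets of size $n$ can compute the intersection, its cardinality, or a sum of payloads over it, with negligible error and
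\[
\big(2\log_2(1+e)+o(1)\big)\,n+\poly(\lambda)
\]
bits of communication, where $\lambda$ is the security parameter. This is about $3.79$ bits per element, whatever the length of the elements. The constant is optimal: we prove a matching lower bound for protocols that need no privacy and output only the cardinality. Privacy therefore has no first-order cost in communication. To our knowledge the constant is new even for non-private protocols. The DP-PSI functionality of Du et al.\ can be realized without leakage, at every fixed privacy level, with one more bit per element. Finally, differentially private leakage cannot replace the computational assumption. Exact PSI in which the sender's view is statistically differentially private needs a superconstant number of bits per element, even with arbitrary correlated randomness. Our results are asymptotic, and the additive polynomial is large.
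\end{abstract}

\section{PSI Communication Preliminaries}

A sender holds $X\subseteq\{0,1\}^\lambda$ and a receiver holds $Y\subseteq\{0,1\}^\lambda$. The size $|X|=|Y|=n$ is public and is bounded by an arbitrary polynomial in $\lambda$. We write $\poly(\lambda)$ for a fixed polynomial that does not depend on $n$. The logarithm $\log$ is binary, and
\[
c^*\triangleq 2\log(1+e)=3.789\ldots
\]
The parties agree on a subgroup $\mathbb G=\langle g\rangle$, of prime order at least $2^\lambda$, of the units modulo a $\poly(\lambda)$-bit prime. Distinguishers are non-uniform.

\begin{definition}[DDH]
For uniform exponents $a,b,r$, the tuples $(g,g^a,g^b,g^{ab})$ and $(g,g^a,g^b,g^r)$ are computationally indistinguishable.
\end{definition}

The classical DH-based PSI protocol~\cite{AES} and its intersection-sum variant~\cite{Ion} send at least one group element per item. Protocols based on oblivious transfer or vector-OLE~\cite{PSTY,RS} are also described as having linear communication, but their cost per item grows with the security parameters. Groce, Rindal and Rosulek~\cite{GRR} reduce the concrete cost by allowing differentially private leakage. Du et al.~\cite{Du} add subsampling, shuffling and up-sampling to the DH protocol. Their receiver obtains a noisy intersection, while their sender learns the size of a subsampled intersection. They report much less communication than circuit-based PSI. This raises the question of how much of the cost is due to exactness and full privacy.

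Without privacy, $\Theta(n)$ bits are necessary and sufficient. H{\aa}stad and Wigderson~\cite{HW} gave an $O(n)$-bit protocol for disjointness. Brody et al.~\cite{Brody} achieved the same order for finding the intersection, and Huang et al.~\cite{HPZZ} obtained error $2^{-E}$ with $O(n+E)$ bits. The linear lower bound for disjointness applies to PSI~\cite{FNP}. Braverman et al.~\cite{BGPW} found that, as the error vanishes, disjointness in a large universe costs $2\log e\approx2.885$ bits per element. We know of no earlier determination of the constant for finding or counting the intersection of such sets.

The compiler of Naor and Nissim~\cite{NN} makes a protocol private with an overhead factor that depends on $\lambda$. One can instead run a non-private protocol under fully homomorphic encryption (FHE)~\cite{Gentry}, with hybrid encryption of the messages. This gives $O(n)+\poly(\lambda)$ bits with an unspecified constant, from a primitive that is not known to follow from DDH.

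We use the standard semi-honest notion of security, with no leakage profile.

\begin{definition}[Security]
A protocol securely realizes $f=(f_{\mathsf{send}},f_{\mathsf{recv}})$ if each party $\sP$ has a probabilistic polynomial-time simulator such that, for all inputs,
\[
\big(\mathsf{Sim}_\sP(1^\lambda,\text{input of }\sP,f_\sP(X,Y)),\,f(X,Y)\big)\ \approx_c\ \big(\mathsf{view}_\sP,\,\text{outputs}\big).
\]
\end{definition}

We rely on four published results.
\begin{enumerate}
\item[(F1)] Under DDH there is a pseudorandom function (PRF) $F_s:\{0,1\}^\lambda\to\{0,1\}$ such that, for each $u$, the map $s\mapsto F_s(u)$ has an efficiently constructible fan-in-two circuit of depth $O(\log\lambda)$~\cite{NR,BCH}.
\item[(F2)] A fan-in-two circuit of depth $d$ converts efficiently to a width-$5$ branching program of length $2^{O(d)}$~\cite{Barrington}.
\item[(F3)] Under DDH, packed ElGamal is semantically secure~\cite{PW}. Its public key is $(h_i=g^{z_i})_{i\le\ell}$, and $\Enc(v)=(g^r,h_1^rg^{v_1},\ldots,h_\ell^rg^{v_\ell})$.
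\item[(F4)] If a protocol sends at most $C$ bits and $\Pi$ is its transcript together with its public coins, then $I(X;\Pi\mid Y)+I(Y;\Pi\mid X)$ is at most $C$ bits under every input distribution~\cite{BR}.
\end{enumerate}

\section{The Optimal-Rate PSI Protocol and its Security}

We consider three functionalities. In each, the sender has no output.
\begin{itemize}
\item $\Fpsi$: the receiver obtains $X\cap Y$.
\item $\Fsum$: the receiver holds a payload $\val(y)$ of constant bit length for each $y\in Y$, and obtains $\sum_{y\in X\cap Y}\val(y)$. Unit payloads give $|X\cap Y|$.
\item $\Fdp$: the receiver obtains a set that contains each $y\in Y$ independently, with probability $p$ if $y\in X$ and $q$ otherwise. Here $p$ and $q$ are fixed dyadic rationals.
\end{itemize}
The last is the DP-PSI output of~\cite{Du}, up to a subsampling of $Y$ that the receiver can do locally. Membership in $X$ has $\epsilon$-DP protection when $q\le p\le e^\epsilon q$ and $1-q\le e^\epsilon(1-p)$.

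\begin{theorem}\label{th:main}
(a) Assume DDH. There are polynomial-time protocols that securely realize $\Fpsi$ and $\Fsum$ with at most
\[
(c^*+o(1))\,n+\poly(\lambda)
\]
bits of total communication, and $\Fdp$ with at most $(c^*+1+o(1))n+\poly(\lambda)$ bits. The $o(1)$ term vanishes as $\lambda\to\infty$, uniformly in $n$.

(b) Let $n\to\infty$, with a universe of at least $n^2+2n$ points. Consider any public-coin protocol, private or not. Suppose the receiver outputs $|X\cap Y|$ with error probability $o(1)$, or decides whether $y\in X$ with error probability $o(1)$ for each $y\in Y$. Then the protocol sends at least $(c^*-o(1))n$ bits in the worst case.
\end{theorem}

The construction has three components: a non-private protocol for small buckets, a compiler that preserves communication, and a sublinear way to replace elements by pseudonyms.

\subsection{The Bucket Protocol}

Let the sender and the receiver hold sets $A$ and $B$ of size at most $b$. They pad them to sets $A_0,B_0$ of size exactly $b$, using disjoint reserved dummies. Time is divided into \emph{slots}, and in every slot each party sends one bit. Put
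\[
w=\lceil\sqrt b\,\rceil,\qquad \theta=1-2^{-\lfloor\log\log b\rfloor},\qquad T=\lceil\log^3b\rceil .
\]
For $t=0,\ldots,T-1$, the parties run the following step in both directions at once, with independent public coins. We describe the direction from the sender to the receiver.
\begin{enumerate}
\item The public coins define random sets $S_1,S_2,\ldots$, each containing every point independently with probability $\theta$. They also define random bit strings $\sigma_1,\sigma_2,\ldots$. The sender announces $|A_t|$ in $\lceil\log(b+1)\rceil$ bits, and both parties put $J=\lceil2^w\theta^{-|A_t|}\rceil$. The sender \emph{selects} the least $j\le J$ with $A_t\subseteq S_j$.
\item The receiver \emph{ranks} the indices $i\le J$ by decreasing $|S_i\cap B_t|$. The sender transmits $\sigma_j$ in packets of $w$ bits. After packet $s$, a receiver that is still undecided searches its top $2^{(s-1)w}$ indices for one whose string starts with the $sw$ bits received. If there is one, it decides on the first such index $\hat\jmath$.
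\item After each packet, each party sends one bit saying whether it has decided. The step ends when both have. The receiver then \emph{filters} its set: $B_{t+1}=B_t\cap S_{\hat\jmath}$.
\end{enumerate}
The protocol is padded or cut off to last exactly $R$ slots. A party's \emph{certificate} consists of its final set and the $2T$ indices that it selected or decided on, listed in a common order. A party that finds no $j$ continues with $j=1$. Such a party, or one that runs out of slots, uses its own name as its certificate.

\begin{lemma}\label{lem:bucket}
There is a choice $R=(\log(1+e)+o(1))b$ for which the following holds for all $A,B$. If the certificates are equal, then $A_T=B_T=A\cap B$. They are equal except with probability $b^{-\omega(1)}$. Each party makes $2^{o(b)}$ accesses to the public coins and other operations.
\end{lemma}
The proof is in Appendix~\ref{app:bucket}.

\noindent Remark:
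\begin{enumerate}
\item Each step gives the receiver an up-sampled intersection in the sense of~\cite{Du}, with $p=1$ and $q=\theta$. Filtering by random supersets is due to~\cite{HW}, and very small steps appear in~\cite{BGPW}. Sending the index by hashing against side information follows~\cite{SW,BR}.
\item If $|A\cap B|=k$, a party sends about $\log\binom bk+(b-k)\log e$ useful bits. The constant $c^*$ comes from the identity $\sum_k\binom bke^{b-k}=(1+e)^b$.
\item Message lengths must not reveal $k$. The two directions of every step have nearly equal length, so the fixed schedule wastes only $o(b)$ bits in the worst case.
\end{enumerate}

\subsection{A Communication-Preserving Compiler}

The cryptographic tool is a form of succinct homomorphic secret sharing, or trapdoor hashing. Results of this type are due to Abram, Roy and Scholl~\cite{ARS} and to Couteau, Hegde and Pu~\cite{CHP}, and we do not claim the next lemma as new. Appendix~\ref{app:share} proves the form we need, using the techniques of~\cite{BGI,TDH,BBDGM,IP}.

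\begin{lemma}\label{lem:share}
Assume DDH. A key holder has a $\poly(\lambda)$-bit string $s$, and an evaluator has bits $t_1,\ldots,t_N$, where $N$ is polynomially bounded. Circuits $G_1,\ldots,G_N$ of depth $O(\log\lambda)$ are public. There is a polynomial-time protocol, consisting of a request from the key holder and a reply, of total length $N^{2/3}\poly(\lambda)$, with these properties.
\begin{enumerate}
\item Except with negligible probability, the parties obtain XOR shares of $t_jG_j(s)$ for all $j$.
\item The requests for any two values of $s$ are computationally indistinguishable.
\item Given the key holder's input and coins, the distribution of the reply does not depend on $t_1,\ldots,t_N$.
\end{enumerate}
\end{lemma}

We express protocols in the following model. A party can apply a private table to a few hidden bits without learning them.

\begin{definition}[Lookup program]
A lookup program is a public list of at most $n\poly(\lambda)$ instructions on one-bit registers, arranged in $\poly(\lambda)$ layers. Each layer uses only the results of earlier layers. For either party $\sP$, the instructions are as follows.
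\begin{itemize}
\item $\mathsf{Xor}$ creates the XOR of a list of registers.
\item $\mathsf{Load}_\sP$ makes a register \emph{available} to $\sP$ without revealing it.
\item $\mathsf{Rand}_\sP$ creates a hidden uniform register that is available to $\sP$.
\item $\mathsf{Look}_\sP$ creates $\mathsf T(u_1,\ldots,u_k)$, where $k=O(\log\lambda)$ and the $u_i$ are available to $\sP$. The table $\mathsf T$ is private. The party $\sP$ computes it in polynomial time from its input and the values already opened to it.
\item $\mathsf{Open}_\sP$ reveals a register to $\sP$.
\end{itemize}
A register is made available to a given party at most once. The \emph{cost} of the program is its number of $\mathsf{Load}$ and $\mathsf{Open}$ instructions.
\end{definition}

An input bit is a lookup with $k=0$. A Boolean gate costs at most $2$: load both arguments to the receiver and perform a lookup.

\begin{theorem}\label{th:compile}
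Assume DDH, and take a lookup program of cost $C$. The functionality that gives each party the values opened to it can be securely realized with $C+n^{2/3}\poly(\lambda)$ bits.
\end{theorem}
The proof is in Appendix~\ref{app:compile}. It uses masked table lookups, as in~\cite{IKMOP}, with pseudorandom masks.

\subsection{Pseudonyms}

Opening $n$ output bits would add $1$ to the rate. For $\Fpsi$ we avoid this by letting the receiver read the messages of the bucket protocol. This is safe once the sender's unmatched elements look random. The next lemma provides a sublinear analogue of the oblivious PRF step of~\cite{RS}. It is proved in Appendix~\ref{app:pseudo}.

\begin{lemma}\label{lem:pseudo}
Assume DDH. There is a protocol of $n^{2/3}\poly(\lambda)$ bits that defines a map $\psi:\{0,1\}^\lambda\to\{0,1\}^\lambda$ with these properties.
\begin{enumerate}
\item Except with negligible probability, each party learns $\psi$ on its own set, and $\psi$ is injective on $X\cup Y$.
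\item The distribution of the sender's view does not depend on $Y$.
\item Jointly with the receiver's view, the values $(\psi(x))_{x\in X\setminus Y}$ are computationally indistinguishable from independent uniform strings.
\end{enumerate}
\end{lemma}

\subsection{The Full Protocol}\label{sec:full}

Let $b=\lceil\log\lambda\rceil$, and let $M$ be the least multiple of $b^{10}$ that is at least $n/(b-b^{2/3})$. A public random function assigns the elements to $M$ buckets. A \emph{group} consists of $b^2$ buckets, and a \emph{batch} consists of $b^8$ groups. All public coins come from a PRF whose key the sender transmits in the clear. The parties apply Theorem~\ref{th:compile} to the following lookup program.

\begin{enumerate}
\item \emph{Filtering.} Run the bucket protocol in every bucket. Each outgoing bit is a lookup on the at most $R=O(\log\lambda)$ bits received in that bucket, and is then loaded to the other party. A party with more than $b$ elements in the bucket sends zeros, and uses its name as its certificate and $\emptyset$ as its final set.

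\item \emph{Checking.} For each bucket, each party looks up a $b^2$-bit public random hash of the pair (bucket number, certificate). XOR all these hashes, of both parties, within each group $h$. A circuit computes the flag $\beta_h$, which is $1$ if the result is nonzero. Load the flags to the receiver.

\item \emph{Repairing.} In each batch, a circuit computes bits $\sel(r,h)$ for $r\le3b^2$, indicating that $h$ is the $r$th flagged group. Load them to both parties.

A party's \emph{record} for a group has $b^2$ entries per bucket. An entry holds a validity bit and a $b^2$-bit public random fingerprint of one of the party's elements in that bucket. Each party looks up $\sel(r,h)$ times its record for $h$. The XOR over $h$ is its record for the $r$th flagged group.

A circuit compares these two records bucket by bucket. It produces bits $\match(r,i)$, indicating that the receiver's entry $i$ is valid and equals an entry of the sender in the same bucket. Load these bits to the receiver.

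\item \emph{Output.} If $y\in Y$ is entry $i$ of group $h$, and $B_T$ is the receiver's final set in its bucket, define
\begin{equation}\label{eq:mu}
\mu_y=(1-\beta_h)\,[y\in B_T]\ \oplus\ \bigoplus_{r\le3b^2}\sel(r,h)\,\match(r,i).
\end{equation}
Each term is a receiver's lookup on at most $R+1$ available registers.
\begin{itemize}
\item For $\Fsum$, look up the $O(\log b)$ bits of $(1-\beta_h)\sum_{y\in B_T}\val(y)$ in each bucket, giving dummies payload zero. For each $(r,i)$ in each batch, XOR over $h$ the lookups of $\sel(r,h)\match(r,i)$ times the payload of entry $i$ of group $h$. Add all these numbers with a binary tree of adders, and open the total.

\item For $\Fdp$, each batch has $b^{11}$ output positions. The receiver privately assigns its elements of that batch to distinct positions. At each position, a constant number of $\mathsf{Rand}$ registers define bits $\eta_1\sim\Ber(p)$ and $\eta_0\sim\Ber(q)$. Open $\eta_0\oplus(\eta_0\oplus\eta_1)\mu_y$, or $0$ if the position is unused.

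To hide the assignment, each position has a lookup for every term that can occur in~\eqref{eq:mu} within the batch, multiplied by $\eta_0\oplus\eta_1$. The receiver sets the irrelevant tables to zero.

\item For $\Fpsi$, first apply Lemma~\ref{lem:pseudo}. Run Steps 1--3 on the sorted sets $\psi(X)$ and $\psi(Y)$, and replace every $\mathsf{Load}$ to the receiver by an $\mathsf{Open}$. The receiver evaluates~\eqref{eq:mu} itself.
\end{itemize}
\end{enumerate}
Elements that do not fit into a record or into the output positions are dropped.

\section{Communication Analysis}

\subsection{Upper Bound}

The next lemma is proved in Appendix~\ref{app:program}.

\begin{lemma}\label{lem:program}
Except with negligible probability over the public coins, no element is dropped and $\mu_y=[y\in X]$ for all $y\in Y$. The program has cost at most $(c^*+o(1))n+O(b^{11})$ for $\Fpsi$ and $\Fsum$, and at most $(c^*+1+o(1))n+O(b^{11})$ for $\Fdp$.
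\end{lemma}

\begin{IEEEproof}[Proof of Theorem~\ref{th:main}(a)]
The communication bounds follow from Theorem~\ref{th:compile} and Lemmas~\ref{lem:pseudo} and~\ref{lem:program}, because $n^{2/3}\poly(\lambda)\le n/\lambda+\poly(\lambda)$.

For $\Fsum$ and $\Fdp$, fix public coins for which the conclusion of Lemma~\ref{lem:program} holds. The opened bits are then exactly the ideal output, in an encoding known to the receiver. Nothing is opened to the sender. Theorem~\ref{th:compile} therefore gives both simulators.

The functionality $\Fpsi$ is deterministic and the protocol is correct, so it suffices to simulate each view. The sender's simulator runs the pseudonym protocol with an arbitrary $Y$, and then calls the simulator of Theorem~\ref{th:compile}.

The receiver's simulator runs the pseudonym protocol, in which no message depends on $X$. It forms a set from $\psi(X\cap Y)$ and $n-|X\cap Y|$ uniform strings. It evaluates the program in the clear on this set and $\psi(Y)$, and passes the opened values to the simulator of Theorem~\ref{th:compile}. With the true set $\psi(X)$, the result would be indistinguishable from the real view by Theorem~\ref{th:compile}. By Lemma~\ref{lem:pseudo}, the substitution of uniform strings is also undetectable.
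\end{IEEEproof}

With truly random public coins and $b=\lceil\log n\rceil$, the same steps can be run in the clear. This gives an unconditional non-private protocol of $(c^*+o(1))n$ bits with error $o(1)$.

\subsection{Lower Bound}

\noindent Proof Sketch for Theorem~\ref{th:main}(b):
\begin{itemize}
\item In the \emph{first step}, we draw sparse sets in which about a fraction $\alpha\triangleq1/(1+e)$ of each set is common. We split the information in the transcript over the points of the universe.
\item In the \emph{second step}, a convex potential shows that the unmatched elements cost $2(1-\alpha)n$ nats in total.
\item Finally, we show that each party must also learn which of its own elements are matched, once it is given part of the other set. This holds even when the only output is one party's count. It costs another $2\mathrm H(\alpha)n$ nats, where $\mathrm H$ is the binary entropy in nats.
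\end{itemize}
The two costs add up to $c^*n$ bits, since
\begin{equation}\label{eq:alpha}
1-\alpha+\mathrm H(\alpha)=\ln(1+e).
\end{equation}

For a protocol on single bits $x,y$ with transcript $\tau$, and for $r\in(0,1)$, define the following quantities in nats:
\begin{align*}
a^0&=I(x;\tau)\ \text{ for } y=0,\ x\sim\Ber(r), & a^1&=I(x;\tau)\ \text{ for } y=1,\ x\sim\Ber(\alpha),\\
b^0&=I(y;\tau)\ \text{ for } x=0,\ y\sim\Ber(r), & b^1&=I(y;\tau)\ \text{ for } x=1,\ y\sim\Ber(\alpha).
\end{align*}

\begin{lemma}\label{lem:one}
Suppose $a^0\le4r$. Suppose also that, when $y=1$, the holder of $y$ can guess $x$ with error at most $\xi$ for both values of $x$. Then, uniformly over protocols as $\xi,r\to0$,
\[
a^0+b^0\ge(2-o(1))\,r\qquad\text{and}\qquad b^1\ge\mathrm H(\alpha)-o(1).
\]
\end{lemma}
The proof, in Appendix~\ref{app:one}, uses a potential that is convex along each party's moves, a method due to~\cite{BGPW}. Appendix~\ref{app:lower} derives Theorem~\ref{th:main}(b).

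\subsection{DP Leakage Does Not Replace Computational Privacy}

Suppose a dealer provides, free of charge, arbitrary correlated randomness that is independent of the inputs. This covers any amount of precomputed oblivious transfer or vector-OLE. We say that the sender's view is $(\epsilon,\delta)$-DP if substituting one element of $Y$ can raise the probability $\pi$ of any event in that view to at most $e^\epsilon\pi+\delta$.

\begin{theorem}\label{th:corr}
In this model, suppose the receiver outputs $X\cap Y$ with error at most $\xi$ and the sender's view is $(\epsilon,\delta)$-DP. Put $\gamma=2e^\epsilon\xi+\delta$ and $m=\lfloor2^\lambda/n\rfloor-1$, and assume $\gamma\le1/2$ and $m\ge2$. Then the worst-case communication is at least
\[
n\left((1-\gamma)\log\frac1{\gamma+1/m}-1\right).
\]
For negligible $\xi,\delta$ and $\epsilon=O(\log\lambda)$, this is $\omega(\log\lambda)$ bits per element.
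\end{theorem}
The proof is in Appendix~\ref{app:corr}. It is close in spirit to the lower bounds for private retrieval with differential privacy~\cite{PPY} and with correlated randomness~\cite{HPY}.

\section{Evaluations}

Our evaluation is analytical. Table~\ref{tab} compares the communication per element at negligible error, when $n$ is a sufficiently large polynomial in $\lambda$.

\begin{table}[htb]
\centering
\begin{tabular}{|l|l|l|}
\hline
Result & Output & Bits per element\\
\hline
DH-based~\cite{AES,Ion} & intersection or sum & at least one group element\\
DP-PSI~\cite{Du}, with leakage & noisy intersection & at least one group element\\
OT- and vector-OLE-based~\cite{PSTY,RS} & intersection or sum & $\omega(\log\lambda)$\\
\cite{HPZZ} run under FHE & intersection or sum & unspecified constant\\
Theorem~\ref{th:main}(a), from DDH & intersection or sum & $c^*+o(1)\approx3.79$\\
Theorem~\ref{th:main}(a), from DDH & noisy intersection & $c^*+1+o(1)\approx4.79$\\
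\hline
Lower bound from disjointness~\cite{BGPW} & intersection or cardinality & $2\log e-o(1)\approx2.89$\\
Lower bound, Theorem~\ref{th:main}(b) & intersection or cardinality & $c^*-o(1)\approx3.79$\\
\hline
\end{tabular}
\caption{Asymptotic communication for two sets of equal size.}\label{tab}
\end{table}

The rate $c^*$ is a limit, and we make no claim of practical efficiency. The $o(1)$ term decays slowly, and the additive polynomial and the running time are large. We treat only semi-honest parties and sets of equal size. For $\Fdp$, Theorem~\ref{th:main} places the optimal rate between $c^*$ and $c^*+1$ in the limit $p\to1$, $q\to0$. We do not determine that rate at a fixed privacy level.

\appendix

\subsection{Proof of Lemma~\ref{lem:bucket}}\label{app:bucket}
\begin{IEEEproof}
If the certificates are equal, then every index was found and correctly decided. So every set that filters $B_t$ contains $A_t$, and conversely. By induction, $A\cap B\subseteq A_T$. Also $A_T=B_T\subseteq A_0\cap B_0=A\cap B$. The bound on the work follows from $J\le2^{w+1}\theta^{-b}=2^{o(b)}$, where an announced size above $b$ is read as $b$.

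For the probability bound, consider the ideal process in which $j$ is chosen from the infinite list and $\hat\jmath=j$ always. Put
\[
k=|A\cap B|,\quad u_t=|A_t|-k,\quad v_t=|B_t|-k,\quad m_t=\lfloor(b-k)\theta^t\rfloor,\quad f(v)=\log\binom{k+v}k .
\]
The choice of $j$ depends only on the memberships of points of $A_t$. Hence each unmatched point of $B_t$ survives independently with probability $\theta$, and likewise for $A_t$. Thus $u_t$ and $v_t$ have law $\operatorname{Bin}(b-k,\theta^t)$. By Hoeffding's inequality, all of them lie within $b^{2/3}$ of the corresponding $m_t$, except with probability $b^{-\omega(1)}$. Moreover, $u_T=v_T=0$ except with probability $2b\theta^T=b^{-\omega(1)}$.

Fix a step and condition on $A_t,B_t$. For a fixed index $i$ and $0\le a\le v=v_t$, the identity $\binom{k+v}{k+l}\binom{k+l}k=\binom{k+v}k\binom vl$ gives
\[
\Pr\big[|S_i\cap B_t|\ge k+a\big]
=\theta^k\sum_{l=a}^{v}2^{f(v)-f(l)}\binom vl\theta^l(1-\theta)^{v-l}
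\le\theta^k\,2^{f(v)-f(a)} .
\]
We exclude three events.
\begin{enumerate}
\item $j>J$. This has probability at most $\exp(-2^w)$.
\item For some $a\le v_t$, more than $2^wJ\theta^k2^{f(v_t)-f(a)}$ indices $i\le J$ satisfy $|S_i\cap B_t|\ge k+a$. By Markov's inequality, this has probability at most $(b+1)2^{-w}$.
\item For some $s\le b$, an index $i\ne j$ among the top $2^{(s-1)w}$ has $\sigma_i$ equal to $\sigma_j$ on the first $sw$ bits. The strings are independent of the sets, so this has probability at most $b2^{-w}$.
\end{enumerate}
Over all steps and both directions, the excluded probability is $b^{-\omega(1)}$.

Since $|S_j\cap B_t|=k+v_{t+1}$, the rank of $j$ satisfies
\[
\log(\text{rank of }j)\le u_t\log(1/\theta)+f(v_t)-f(v_{t+1})+2w+1 .
\]
The receiver therefore decides correctly after at most $\log(\text{rank of }j)+2w$ bits of $\sigma_j$, which is fewer than $b$ packets. The same holds in the other direction, with $u$ and $v$ exchanged. We have $0\le f(v+1)-f(v)\le\log(b+1)$. So \emph{both} directions finish step $t$ within
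\[
(1+1/w)\Big[(b-k)\theta^t\log(1/\theta)+f(m_t)-f(m_{t+1})+O(b^{2/3}\log b)\Big]
\]
slots. The terms in $f$ telescope to at most $\log\binom bk$, and $\log(1/\theta)/(1-\theta)\to\log e$. Uniformly in $k$, the total is at most
\[
(1+o(1))\log\left(\binom bke^{b-k}\right)+O(b^{2/3}\log^4b)\le(\log(1+e)+o(1))\,b .
\]
Take $R$ to be this bound, rounded up. Outside the excluded events, the real execution follows the ideal process and ends with equal certificates.
\end{IEEEproof}

\subsection{Proof of Lemma~\ref{lem:share}}\label{app:share}
\begin{IEEEproof}
Let $\ell=\lceil N^{1/3}\rceil$, and let $\mathbf e_1,\ldots,\mathbf e_\ell$ be the unit vectors. The request is a packed ElGamal public key together with $\Enc(c\,\mathbf e_i)$, for each bit $c$ of $s$ and each $i\le\ell$. Its length is $\ell^2\poly(\lambda)$, and property 2 follows from (F3).

\emph{Selection.} Let $c$ be a bit of $s$, and let the evaluator hold $M_0,M_1\in\{0,1\}^\ell$. We show how to share $M_c$ by sending a header of $\poly(\lambda)$ bits.

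The evaluator draws a uniform $\rho\in\{0,1\}^\ell$. Over the integers,
\[
v\triangleq M_c\oplus\rho=(M_0\oplus\rho)+c\big((M_1\oplus\rho)-(M_0\oplus\rho)\big).
\]
By the homomorphism and rerandomization, it can compute a fresh encryption $(C_0,C_1,\ldots,C_\ell)$ of $v$. Since $v$ is uniform, the law of this ciphertext does not depend on $M_0,M_1$, even given the key holder's input and coins.

Next it draws $\phi:\mathbb G\to\{0,1\}$ from a pairwise independent family that takes the value $1$ with probability $\pi=2^{-\lceil\log4\ell\rceil}$. Let $\dist(W)$ be the least $d\ge0$ with $\phi(Wg^d)=1$. Call $\phi$ \emph{good} if $\phi(C_i/g)=0$ and $\dist(C_i)<32\ell^2$ for all $1\le i\le\ell$. For each $i$, the first condition fails with probability $\pi\le1/(4\ell)$. By Chebyshev's inequality, the second fails with probability at most $1/(32\ell^2\pi)\le1/(4\ell)$. So $\phi$ is good with probability at least $1/2$. The evaluator makes $\lambda$ attempts and sends the header $(C_0,\phi)$ with the first good $\phi$. If all attempts fail, it sends a failure symbol and both shares are set to zero.

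The key holder computes $W_i=C_0^{z_i}=C_i/g^{v_i}$. For a good $\phi$ we have $\dist(W_i)=\dist(C_i)+v_i$. Hence $\dist(W_i)\bmod2$ and $(\dist(C_i)\bmod 2)\oplus\rho_i$ are shares of the $i$th bit of $M_c$. The header is a randomized function of the ciphertext, so its law does not depend on $M_0,M_1$. Longer strings are cut into pieces of length $\ell$.

\emph{Branching programs.} By (F2) and padding, all the $G_j$ have public width-$5$ programs of a common length $\Lambda=\poly(\lambda)$ that read the bits of $s$ in a common order. Let $c_l$ be the bit read at layer $l$, and let $\mathsf{next}_{j,l}(a,c)$ be the transition from state $a$ on bit $c$. Let $o_l(j,a)$ be $t_j$ times the output of program $j$ on $s$, when it is started in state $a$ at layer $l$.

Going backwards in $l$, we construct shares $e_l\oplus d_l=o_l$, where the evaluator holds $e_l$ and the key holder holds $d_l$. Start with $e_\Lambda(j,a)=t_j\cdot[a\text{ accepts}]$ and $d_\Lambda=0$. For $l<\Lambda$, apply selection with the bit $c_l$ to the two $5N$-bit strings
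\[
M_c(j,a)=e_{l+1}\big(j,\mathsf{next}_{j,l}(a,c)\big),\qquad c\in\{0,1\}.
\]
This gives shares $e'\oplus d'=M_{c_l}$. Put
\[
e_l=e',\qquad d_l(j,a)=d'(j,a)\oplus d_{l+1}\big(j,\mathsf{next}_{j,l}(a,c_l)\big).
\]
Then $e_l\oplus d_l=o_l$, and the entries at the start states of layer $0$ give property 1.

The evaluator computes all the headers from the request alone and sends them as its reply. There are $\Lambda\lceil5N/\ell\rceil$ headers, which gives the length bound. Given everything computed earlier, each header has a law that does not depend on the $t_j$. This is property 3.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{th:compile}}\label{app:compile}
\begin{IEEEproof}
Each party $\sP$ draws a key $s_\sP$ for the PRF in (F1). Let $\sQ$ denote the other party, and let $\langle u\rangle$ be the public name of register $u$. We maintain two invariants. Every register is shared as $u=u_\sP\oplus u_\sQ$. If $u$ is available to $\sP$, then $\sP$ knows $\bar u=u\oplus F_{s_\sQ}(\langle u\rangle)$.
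\begin{itemize}
\item $\mathsf{Xor}$ is performed locally on the shares.
\item For $\mathsf{Open}_\sP$, the party $\sQ$ sends $u_\sQ$.
\item For $\mathsf{Load}_\sP$, it sends $u_\sQ\oplus F_{s_\sQ}(\langle u\rangle)$.
\item For $\mathsf{Rand}_\sP$, the party $\sP$ draws $\bar u$ uniformly. The shares are $u_\sP=\bar u$ and $u_\sQ=F_{s_\sQ}(\langle u\rangle)$.
\item For $\mathsf{Look}_\sP$, we use
\[
\mathsf T(u_1,\ldots,u_k)=\bigoplus_{a\in\{0,1\}^k}\mathsf T(\bar u_1\oplus a_1,\ldots,\bar u_k\oplus a_k)\cdot\big[F_{s_\sQ}(\langle u_i\rangle)=a_i\text{ for all }i\big].
\]
There are $\poly(\lambda)$ terms. In each, $\sP$ knows the first factor, and the second is a public circuit of depth $O(\log\lambda)$ in $s_\sQ$. Lemma~\ref{lem:share}, with $\sQ$ as key holder, gives shares of all the terms.
\end{itemize}
All lookups of one party in one layer use a single fresh execution of Lemma~\ref{lem:share}, with $N\le n\poly(\lambda)$. This proves the communication bound.

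For security, fix $\sP$. Its shares are efficiently computable from its view. We modify the joint experiment of its view and both outputs in four stages.
\begin{enumerate}
\item Compute all register values and outputs in the clear from the inputs, the two keys and the coins of the $\mathsf{Rand}$ instructions. Generate $\sQ$'s messages as $u_\sP\oplus u$ for an opening, and as $u_\sP\oplus u\oplus F_{s_\sQ}(\langle u\rangle)$ for a load. By property 1 of Lemma~\ref{lem:share}, the change is statistically negligible. The shares of $\sQ$ are no longer used.
\item Generate all of $\sQ$'s replies from zero tables. By property 3, the distribution is unchanged.
\item Generate all of $\sQ$'s requests from the zero key. The coins behind these requests are used nowhere else, so property 2 applies.
\item Replace $F_{s_\sQ}$ by a random function. This is undetectable, because $s_\sQ$ is now used only to evaluate the PRF.
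\end{enumerate}
In the last experiment, each value of the random function is used once. So the bits $\bar u$ held by $\sP$ are uniform and independent of all register values, and the $\mathsf{Rand}_\sP$ registers are uniform. The $\mathsf{Rand}_\sQ$ registers are also uniform and independent, because each includes a fresh coin of $\sQ$ that is used nowhere else.

The registers thus have their ideal distribution. The view of $\sP$ is generated from its input, the values opened to it and independent coins. This is the simulator.
\end{IEEEproof}

\subsection{Proof of Lemma~\ref{lem:pseudo}}\label{app:pseudo}
\begin{IEEEproof}
Identify $\{0,1\}^\lambda$ with the field $\mathbb F_{2^\lambda}$. The sender publishes a PRF key that assigns elements to $n$ bins. Under a random assignment, some bin receives more than $\lambda$ elements of one of the two sets with probability at most $2n/\lambda!$. This event is efficiently testable, so it stays negligible under the PRF. If it occurs, the surplus elements are ignored.

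The sender draws a private key $s$. For each bin $j$, the values of $F_s$ on distinct public inputs define the $2\lambda^2$ coefficient bits of a polynomial $P_j$ of degree less than $2\lambda$. The receiver forms $Q_j(Z)=\prod(Z-y)$, where $y$ ranges over its elements in bin $j$. Write
\[
P_j=Q_jD_j+(P_j\bmod Q_j).
\]
Each of the $\lambda^2$ bits of the remainder is an $\mathbb F_2$-linear form in the bits of $P_j$, with coefficients known to the receiver. Apply Lemma~\ref{lem:share} with $N=2n\lambda^4$ and the sender as key holder. It gives the sender a polynomial $U_j$ and the receiver a polynomial $W_j$ with $U_j+W_j=P_j\bmod Q_j$.

The sender then publishes a uniform $a\in\mathbb F_{2^\lambda}$. For $z$ in bin $j$, define $\psi(z)=P_j(z)+U_j(z)+az$, which the sender can evaluate. In characteristic two,
\begin{equation}\label{eq:psi}
\psi(z)=Q_j(z)D_j(z)+W_j(z)+az .
\end{equation}
The receiver can evaluate this on $Y$, where $Q_j$ vanishes. Two distinct points collide with probability $2^{-\lambda}$ over $a$, which proves property 1. Property 2 follows from property 3 of Lemma~\ref{lem:share}.

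For property 3, compute $\psi$ by~\eqref{eq:psi}. This uses only values of $F_s$ and the receiver's view. We may therefore replace the request by one for the zero key, and then replace $F_s$ by a random function. The $D_j$ are now independent of the view and of each other, and $D_j$ is uniform of degree less than $2\lambda-\deg Q_j$. Its values at any $\lambda$ points are independent and uniform. Since $Q_j(x)\ne0$ for $x\notin Y$, the values of $\psi$ on $X\setminus Y$ are independent and uniform.
\end{IEEEproof}

\subsection{Proof of Lemma~\ref{lem:program}}\label{app:program}
\begin{IEEEproof}
The correctness event is efficiently testable with oracle access to the public coins, so we may take them to be truly random. Note that $2^{-b^2}$ is negligible in $\lambda$. It remains so after a union bound over polynomially many events.

The expected load of a bucket is at most $b-b^{2/3}$ for each party. A load above $b^2$ has probability at most $(e/b)^{b^2}\le2^{-b^2}$. By the Chernoff bound, a fixed set of $s$ buckets receives more than $sb$ elements of one party with probability at most
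\begin{equation}\label{eq:chernoff}
\exp(-s\,b^{1/3}/2).
\end{equation}
Taking $s=b^{10}$ shows that the output positions of a batch suffice. So no element is dropped, except with negligible probability.

Call a bucket \emph{failed} if its two certificates differ. There are three possible causes: the sender's load exceeds $b$, the receiver's load exceeds $b$, or the bucket protocol fails on valid inputs. Fix one cause and $s=b^2$ buckets. The probability that all of them fail for this cause is at most $(b^{-\omega(1)})^s$. For the first two causes this follows from~\eqref{eq:chernoff}. For the third it follows from Lemma~\ref{lem:bucket}, since the executions are independent given the bucket contents. A batch has at most $(b^{10})^s$ sets of $s$ buckets. Hence it has fewer than $3b^2$ failed buckets, except with probability $3\cdot2^{-b^2}$.

In a group with no failed bucket, the hashes cancel. In any other group their XOR is uniform, so the group is flagged except with probability $2^{-b^2}$. The fingerprints are distinct on $X\cup Y$ except with probability $2n^22^{-b^2}$.

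Outside these events, $B_T$ is the true intersection in every bucket of an unflagged group, by Lemma~\ref{lem:bucket}. Every flagged group is selected exactly once and is compared correctly. Thus~\eqref{eq:mu} equals $[y\in X]$.

We now count the cost.
\begin{itemize}
\item Filtering costs $2RM\le(c^*+o(1))n+O(b^{11})$.
\item Checking costs $O(b^2)$ per group, which is $O(M)$ in total.
\item In one batch, a unary counter computes all the bits $\sel(r,h)$ with $O(b^2\cdot b^8)$ gates. The comparisons involve $3b^2$ values of $r$, $b^2$ buckets, $b^4$ pairs of entries and $O(b^2)$ bits per pair. So repairing, with its loads, costs $O(b^{10})$ per batch and $O(M)$ in total.
\item For $\Fsum$, adding $O(M)$ numbers of $O(\log b)$ bits and opening the result costs $O(M\log b)$.
\item For $\Fdp$, the openings cost $Mb\le(1+o(1))n+b^{11}$.
\end{itemize}
Since $M=O(n/b+b^{10})$, the stated bounds follow. The program has $n\poly(\lambda)$ instructions and $\poly(b,\log n)\le\poly(\lambda)$ layers. Its tables have $2^{O(b)}=\poly(\lambda)$ efficiently computable entries.
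\end{IEEEproof}

\subsection{Proof of Lemma~\ref{lem:one}}\label{app:one}
\begin{IEEEproof}
Let $P_{xy}$ be the law of the transcript, with the public coins included. Allow each party a third input $*$, on which it privately draws its bit from $\Ber(r)$. For full and partial transcripts, the rectangle property gives
\[
P_{xy}(\tau)=\chi_x(\tau)\,\kappa_y(\tau),\qquad \chi_*\ge r\chi_1,\quad \kappa_*\ge r\kappa_1 .
\]

\emph{First Step: a potential inequality.} Run the protocol on $(*,*)$, and put $U=\chi_1/\chi_*$ and $W=\kappa_1/\kappa_*$. These are bounded martingales that start at $1$, and each message changes at most one of them. Define
\[
\Phi(U,W)=(U+W)\ln\max(U,W)+2\min(U,W),\qquad\Phi(0,0)=0 .
\]
Fix $W>0$. For $U\le W$, the function $\Phi$ is linear in $U$ with slope $\ln W+2$. For $U\ge W$, its derivative is $\ln U+1+W/U$. This equals $\ln W+2$ at $U=W$ and is nondecreasing from there on. Also $\Phi(U,0)=U\ln U$. So $\Phi$ is convex in $U$, and by symmetry in $W$. Applying Jensen's inequality at each message gives $\E\,\Phi(U,W)\ge\Phi(1,1)=2$ at the end of the protocol.

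For $U\ge W>0$,
\[
\Phi(U,W)-U\ln U-W\ln W=2W\big(1+\ln\sqrt{U/W}\big)\le2\sqrt{UW}.
\]
The bound extends to all $U,W\ge0$ by symmetry and continuity. Taking expectations, we get
\begin{equation}\label{eq:potential}
D(P_{1*}\|P_{**})+D(P_{*1}\|P_{**})\ge2-2\sum_\tau\sqrt{P_{**}(\tau)P_{11}(\tau)} .
\end{equation}

\emph{Second Step: a separating event.} Given $\tau$ and $y=1$, the guessing party's private coins are independent of $x$. Let $\varphi(\tau)$ be the probability that it guesses $1$, and put $\zeta=\xi+r$. Then $\E_{11}\varphi\ge1-\zeta$ and $\E_{*1}\varphi\le\zeta$.

Let $\mathcal G=\{\tau:\chi_*(\tau)\le\sqrt\zeta\,\chi_1(\tau)\}$. By definition,
\begin{equation}\label{eq:G1}
P_{*y}(\mathcal G)\le\sqrt\zeta\qquad\text{for }y\in\{0,1,*\}.
\end{equation}
Outside $\mathcal G$ we have $P_{11}\le\zeta^{-1/2}P_{*1}$. Therefore
\begin{equation}\label{eq:G2}
P_{11}(\mathcal G^c)\le\E_{11}[1-\varphi]+\zeta^{-1/2}\,\E_{*1}\varphi\le2\sqrt\zeta .
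\end{equation}
By Cauchy--Schwarz, the sum in~\eqref{eq:potential} is at most $\sqrt{P_{**}(\mathcal G)}+\sqrt{P_{11}(\mathcal G^c)}=o(1)$.

\emph{Third Step: the two bounds.} We have $a^0\ge rD(P_{10}\|P_{*0})$. By joint convexity of the divergence,
\[
D(P_{1*}\|P_{**})\le(1-r)D(P_{10}\|P_{*0})+rD(P_{11}\|P_{*1})\le a^0/r+r\ln(1/r).
\]
In the same way, $D(P_{*1}\|P_{**})\le b^0/r+r\ln(1/r)$. With~\eqref{eq:potential}, this gives $a^0+b^0\ge(2-o(1))r$.

By the hypothesis $a^0\le4r$, data processing and~\eqref{eq:G1},
\[
4\ge D(P_{10}\|P_{*0})\ge P_{10}(\mathcal G)\ln(1/\sqrt\zeta)-\ln2 .
\]
So $P_{10}(\mathcal G)=o(1)$. Together with~\eqref{eq:G2}, this shows that when $x=1$, the event $\tau\in\mathcal G$ predicts $y$ with error $o(1)$. Fano's inequality gives $b^1\ge\mathrm H(\alpha)-o(1)$.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{th:main}(b)}\label{app:lower}
\begin{IEEEproof}
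Let $N=n^2$ and $\rho=(n-n^{2/3})/N$. Draw indicator pairs $(X_i,Y_i)$ independently for $i\le N$, with
\[
\Pr[X_i=1]=\Pr[Y_i=1]=\rho,\qquad\Pr[X_i=Y_i=1]=\alpha\rho .
\]
Given that one bit of a pair is $1$, the other is $\Ber(\alpha)$. Given that one bit is $0$, the other is $\Ber(r)$, where $(1-\rho)r=(1-\alpha)\rho$. The parties pad their sets to size $n$ with disjoint dummies, or truncate them if they are too large. Truncation has probability $o(1)$, even after any one pair is fixed.

First suppose that the protocol sends at most $C$ bits and computes the cardinality. Let $\Pi$ consist of the public coins, the transcript and the receiver's answer $Z\in\{0,\ldots,n\}$. Let $K=\sum_iX_iY_i$, with partial sums $K_{<i}$ and $K_{>i}$. Define, in nats,
\[
\mathsf A_i^y=I(X_i;\Pi,K\mid X_{<i},Y_{-i},Y_i=y),\qquad
\mathsf B_i^x=I(Y_i;\Pi,K\mid Y_{>i},X_{-i},X_i=x).
\]
The variables $Z$ and $K$ have entropy $O(\log n)$. So the chain rule and (F4) give
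\begin{equation}\label{eq:sum}
\sum_{i=1}^N\Big[(1-\rho)(\mathsf A_i^0+\mathsf B_i^0)+\rho(\mathsf A_i^1+\mathsf B_i^1)\Big]\le C\ln2+O(\log n).
\end{equation}
We claim that every summand is at least $\rho\,(2\ln(1+e)-o(1))$, uniformly in $i$. If $\mathsf A_i^0>4r$ or $\mathsf B_i^0>4r$, the claim holds because $4(1-\alpha)>2.9>2\ln(1+e)$. So assume that both are at most $4r$.

Build a protocol on bits $(x,y)$ as follows. Put $X_i=x$ and $Y_i=y$, and draw $X_{<i},Y_{>i}$ publicly. The sender privately draws $X_{>i}$ given $Y_{>i}$, and the receiver privately draws $Y_{<i}$ given $X_{<i}$. They run the given protocol, and the receiver announces $Z$. The sender now knows $K_{>i}$, and the receiver knows $K_{<i}$. We consider two endings.

In the first ending, the sender announces $K_{>i}$. When $y=1$, the receiver guesses $x=Z-K_{<i}-K_{>i}$, with error $o(1)$. When $y=0$, we have $K_{>i}=K-K_{<i}$, so the whole transcript is a function of $(X_{<i},Y_{-i},\Pi,K)$. The other pairs are independent of $(X_i,Y_i)$, and hence $a^0\le\mathsf A_i^0\le4r$. The transcript is always a function of $(Y_{>i},X_{-i},\Pi)$, so $b^x\le\mathsf B_i^x$ for both values of $x$. Lemma~\ref{lem:one} gives
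\begin{equation}\label{eq:first}
\mathsf A_i^0+\mathsf B_i^0\ge(2-o(1))r,\qquad\mathsf B_i^1\ge\mathrm H(\alpha)-o(1).
\end{equation}

In the second ending, the receiver announces $K_{<i}$ instead. The same argument, with the parties exchanged, gives $\mathsf A_i^1\ge\mathrm H(\alpha)-o(1)$.

The summand is therefore at least $\rho\,(2(1-\alpha)+2\mathrm H(\alpha)-o(1))$, and~\eqref{eq:alpha} proves the claim. Since $N\rho=(1-o(1))n$, inequality~\eqref{eq:sum} gives $C\ge(c^*-o(1))n$.

Now suppose instead that the receiver decides each membership with error $o(1)$. Omit $Z$, and use the same embedding with neither ending. When $y=1$, the receiver's decision on point $i$ is a guess for $x$. Lemma~\ref{lem:one} again gives~\eqref{eq:first}, and Fano's inequality gives $\mathsf A_i^1\ge a^1\ge\mathrm H(\alpha)-o(1)$. The conclusion follows as before.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{th:corr}}\label{app:corr}
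\begin{IEEEproof}
Embed $[n]\times\{0,\ldots,m\}$ in the universe. For $x\in[m]^n$, let $X=\{(i,x_i):i\le n\}$. Let $Y^0=\{(i,0):i\le n\}$, and let $Y^{i,z}$ be $Y^0$ with $(i,0)$ replaced by $(i,z)$. Let $V$ consist of the transcript and all of the sender's randomness, both private and correlated.

Given $Y$ and $V$, the law of the receiver's randomness does not depend on $x$. Indeed, it is the law given the sender's randomness, restricted to values consistent with the receiver's messages. Let $L_i(V)$ be the set of $z\in[m]$ such that, on input $Y^{i,z}$ and given $V$, the receiver outputs $(i,z)$ with probability above $1/2$. We leave $z$ out if $V$ is impossible under $Y^{i,z}$.

Fix $x$, $i$ and $z$. On inputs $(X,Y^{i,z})$, Markov's inequality shows that $[z\in L_i(V)]\ne[z=x_i]$ with probability at most $2\xi$. By differential privacy, the same event has probability at most $\gamma$ on inputs $(X,Y^0)$.

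Now run the protocol on $Y^0$ and a uniform $x$. The event $x_i\in L_i(V)$ has probability at least $1-\gamma$. Under the product of the marginals of $x_i$ and $V$, it has probability $\E|L_i(V)|/m\le\gamma+1/m$. By data processing,
\[
I(x_i;V)\ge(1-\gamma)\log\frac1{\gamma+1/m}-1\quad\text{bits}.
\]
The $x_i$ are independent of each other and of the sender's randomness. Hence $\sum_iI(x_i;V)\le I(x;V)$, which is at most the worst-case length of the transcript.
\end{IEEEproof}

\begin{thebibliography}{99}
\bibitem{ARS} D. Abram, L. Roy, and P. Scholl. Succinct homomorphic secret sharing. In \emph{EUROCRYPT}, 2024.
\bibitem{AES} R. Agrawal, A. Evfimievski, and R. Srikant. Information sharing across private databases. In \emph{SIGMOD}, 2003.
\bibitem{Barrington} D. A. Barrington. Bounded-width polynomial-size branching programs recognize exactly those languages in $\mathrm{NC}^1$. \emph{J. Comput. Syst. Sci.}, 1989.
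\bibitem{BCH} P. Beame, S. Cook, and H. J. Hoover. Log depth circuits for division and related problems. \emph{SIAM J. Comput.}, 1986.
\bibitem{BGI} E. Boyle, N. Gilboa, and Y. Ishai. Breaking the circuit size barrier for secure computation under DDH. In \emph{CRYPTO}, 2016.
\bibitem{BBDGM} Z. Brakerski, P. Branco, N. D\"ottling, S. Garg, and G. Malavolta. Constant ciphertext-rate non-committing encryption from standard assumptions. In \emph{TCC}, 2020.
\bibitem{BGPW} M. Braverman, A. Garg, D. Pankratov, and O. Weinstein. From information to exact communication. In \emph{STOC}, 2013.
\bibitem{BR} M. Braverman and A. Rao. Information equals amortized communication. \emph{IEEE Trans. Inf. Theory}, 2014.
\bibitem{Brody} J. Brody, A. Chakrabarti, R. Kondapally, D. Woodruff, and G. Yaroslavtsev. Beyond set disjointness: the communication complexity of finding the intersection. In \emph{PODC}, 2014.
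\bibitem{CHP} G. Couteau, A. Hegde, and S. Pu. Enhanced trapdoor hashing from DDH and DCR. In \emph{EUROCRYPT}, 2025.
\bibitem{TDH} N. D\"ottling, S. Garg, Y. Ishai, G. Malavolta, T. Mour, and R. Ostrovsky. Trapdoor hash functions and their applications. In \emph{CRYPTO}, 2019.
\bibitem{Du} J. Du, T. Ji, J. Cui, L. Zhang, Y. Lu, and P. Duan. DP-PSI: Private and secure set intersection. arXiv:2208.13249, 2022.
\bibitem{FNP} M. Freedman, K. Nissim, and B. Pinkas. Efficient private matching and set intersection. In \emph{EUROCRYPT}, 2004.
\bibitem{Gentry} C. Gentry. Fully homomorphic encryption using ideal lattices. In \emph{STOC}, 2009.
\bibitem{GRR} A. Groce, P. Rindal, and M. Rosulek. Cheaper private set intersection via differentially private leakage. \emph{PoPETs}, 2019.
\bibitem{HW} J. H{\aa}stad and A. Wigderson. The randomized communication complexity of set disjointness. \emph{Theory of Computing}, 2007.
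\bibitem{HPY} A. Hoover, G. Persiano, and K. Yeo. On the (quantum) communication complexity of secure MPC from a random oracle. arXiv:2611.04052, 2026.
\bibitem{HPZZ} D. Huang, S. Pettie, Y. Zhang, and Z. Zhang. The communication complexity of set intersection and multiple equality testing. In \emph{SODA}, 2020. Full version arXiv:1908.11825.
\bibitem{Ion} M. Ion et al. On deploying secure computing: Private intersection-sum-with-cardinality. In \emph{EuroS\&P}, 2020.
\bibitem{IKMOP} Y. Ishai, E. Kushilevitz, S. Meldgaard, C. Orlandi, and A. Paskin-Cherniavsky. On the power of correlated randomness in secure computation. In \emph{TCC}, 2013.
\bibitem{IP} Y. Ishai and A. Paskin. Evaluating branching programs on encrypted data. In \emph{TCC}, 2007.
\bibitem{NN} M. Naor and K. Nissim. Communication preserving protocols for secure function evaluation. In \emph{STOC}, 2001.
\bibitem{NR} M. Naor and O. Reingold. Number-theoretic constructions of efficient pseudo-random functions. \emph{J. ACM}, 2004.
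\bibitem{PPY} S. Patel, G. Persiano, and K. Yeo. What storage access privacy is achievable with small overhead? In \emph{PODS}, 2019.
\bibitem{PW} C. Peikert and B. Waters. Lossy trapdoor functions and their applications. In \emph{STOC}, 2008.
\bibitem{PSTY} B. Pinkas, T. Schneider, O. Tkachenko, and A. Yanai. Efficient circuit-based PSI with linear communication. In \emph{EUROCRYPT}, 2019.
\bibitem{RS} P. Rindal and P. Schoppmann. VOLE-PSI: Fast OPRF and circuit-PSI from vector-OLE. In \emph{EUROCRYPT}, 2021.
\bibitem{SW} D. Slepian and J. Wolf. Noiseless coding of correlated information sources. \emph{IEEE Trans. Inf. Theory}, 1973.
\end{thebibliography}
\end{document}
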